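\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Worst-Case Excess Entropy of Graphon Models with Polytope Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The entropy of a $W$-random graph on $n$ nodes exceeds $\binom n2\iint h(W)$ by an amount that Loehde-Woolard and Meyer bounded when $W$ is H\"older continuous on each of $T$ convex polytopes. We determine how large this excess can be when the latent space is $[0,1]^d$. For piecewise constant graphons the worst case is $rn\log(nT)+O(rn\log 2r)$, where $r=\min\{d,T-1\}$, provided that $r\log^2(nT)\le n$. The dimension is capped because of a geometric fact that we prove: in any partition of a convex body into $T$ convex sets, the normals of the walls span at most $T-1$ dimensions. For fixed dimension and fixed H\"older parameters we find the worst case up to $O(n)$, uniformly over $T\le 2^{\sqrt n}$.

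\medskip\noindent\textbf{Keywords:} network entropy, graphon, graph compression, convex partition, Pr\'ekopa--Leindler inequality
\end{abstract}

\section{Introduction}

A lossless code for a graph sampled from a graphon must pay for the randomness of the edges and for what the graph reveals about the latent positions of its nodes. The first cost is given by an integral \cite{janson}. The second, which we call the excess entropy, is $O(n)$ for the stochastic block model \cite{abbe} and $O(n\log n)$ for soft random geometric graphs with a H\"older connection function \cite{baker}. Loehde-Woolard and Meyer \cite{lwm} extended the latter bound to graphons that are H\"older on each of $T$ convex polytopes, with constants explicit in $T$ and in the latent dimension $d$. They left open whether a stronger result holds. The order $n\log n$ cannot be lowered, as the one-dimensional geometric graph attains it \cite{vcb}, so what remains is the dependence on the parameters. In this paper we give upper and lower bounds that identify the dependence on $T$, $d$ and the H\"older exponent. For $0$--$1$ valued graphons, the best that the bound of \cite{lwm} can give is $dn\log(nT)+O(dn)$. We show that $d$ can be replaced by $r=\min\{d,T-1\}$, and we construct graphons that attain the new bound up to $O(rn\log 2r)$ whenever $r\log^2(nT)\le n$. Thus, for fixed $d$, the earlier bound has the right leading term when $T>d$, and is too large by the factor $d/(T-1)$ otherwise. We then treat the full piecewise H\"older class, for which our bounds agree up to $O(n)$ when $T\le2^{\sqrt n}$ and the other parameters are fixed.

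Section~\ref{sec:back} fixes notation and recalls the known bounds. Section~\ref{sec:main} states our results and describes the ideas behind them. Section~\ref{sec:num} evaluates the bounds in an example, and Section~\ref{sec:end} lists what is left open. Complete proofs are in Appendices~\ref{app:rank}--\ref{app:lower}.

\section{Background}\label{sec:back}

Logarithms are to base 2, $\log^+x=\max\{0,\log x\}$, and $h$ is the binary entropy function. We write $|A|$ for the volume of a set $A$, or for its cardinality when it is finite. Basic facts on entropy and mutual information can be found in \cite{cover}.

\subsection{Graphons with Polytope Domain}

Throughout, $\Omega=[0,1]^d$. A \emph{graphon} is a measurable $W:\Omega^2\to[0,1]$ with $W(x,y)=W(y,x)$. To sample $G(n,W)$, draw independent uniform points $X_1,\dots,X_n\in\Omega$, and then join each pair $i<j$ independently with probability $W(X_i,X_j)$.

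Let $\alpha\in(0,1]$, $L\ge0$ and $\delta\in[0,1/2)$. The class $\mathcal W(d,T;\alpha,L,\delta)$ consists of the graphons with values in $[\delta,1-\delta]$ for which $\Omega^2$ can be partitioned into at most $T$ convex polytopes, on each of which $|W(z)-W(z')|\le L\|z-z'\|_2^\alpha$. For $\delta=0$ these are the graphons called \emph{piecewise H\"older with polytope domain} in \cite{lwm}. Taking also $L=0$ gives the piecewise constant graphons, and we denote this class by $\mathcal W(d,T)$. Boundaries have measure zero and play no role, so by the \emph{pieces} $P_1,P_2,\dots$ we mean the interiors of the polytopes.

A partition is \emph{acyclic} if for every vector $v$ the pieces can be numbered so that $z\in P_s$ and $z+v\in P_t$ imply $s\le t$. The leaves of a decision tree with linear tests form an acyclic partition: at each test, list last the side that $v$ points into. So do the regions on which each of several affine functions is the largest, known as \emph{regular} partitions: order them by slope in the direction $v$ (compare \cite{edels}). A general convex partition need not be acyclic.

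\subsection{The Excess Entropy}

Define
\[
I_n(W)=H\big(G(n,W)\big)-\binom n2\iint_{\Omega^2}h\big(W(x,y)\big)\dd x\dd y .
\]
This is the mutual information between the graph and $(X_1,\dots,X_n)$, and it equals $\binom n2\Delta_n$ in the notation of \cite{lwm}. Janson \cite[Th.~D.5]{janson} showed that $0\le I_n(W)=o(n^2)$ for every graphon. On the unit cube, the bound that we examine reads as follows.

\begin{proposition}[Loehde-Woolard and Meyer, \cite{lwm}]\label{prop:lwm}
Let $W\in\mathcal W(d,T;\alpha,L,0)$, $\rho=\sup W-\inf W$ and $\theta=\rho\log(e/\rho)$. If $m=Cn^\gamma$ with $\gamma>0$ and $C\ge L^{1/\alpha}\sqrt{2d}$, then
\[
I_n(W)\le dn\log m+\binom n2\Big(\frac{a_1\log m+a_2}{m^\alpha}+\frac{4d(T-1)\theta+4d}{m}+\frac{4d^2}{m^2}\Big),
\]
where $a_1$ and $a_2$ are explicit functions of $d$, $\alpha$ and $L$.
\end{proposition}

The closest lower bound concerns a member of $\mathcal W(1,3)$.

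\begin{proposition}[Vippathalla et al., \cite{vcb}]
If $d=1$ and $W(x,y)=\1\{|x-y|\le\tau\}$ with $0<\tau\le1/2$, then $I_n(W)=(1+o(1))\,n\log n$.
\end{proposition}

The same paper obtains $(1+o(1))\,dn\log n$ for geometric graphs of range at most $1/4$ on the $d$-dimensional torus. For $d\ge2$ those graphons have curved discontinuities.

\section{The Worst Case for Graphons with Polytope Domain}\label{sec:main}

Any two pieces of a convex partition are separated by a hyperplane, so each piece is cut out by $T-1$ linear inequalities \cite{lz}. The whole partition therefore depends on at most $\binom T2$ linear forms. For regular partitions and for decision trees, $T-1$ forms plainly suffice. These are special, however: already in the plane, for large $T$, the regular partitions form a subset of lower dimension in the space of all convex partitions \cite{lz}. Our first result is that $T-1$ forms always suffice. We are not aware of an earlier statement of it.

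\begin{proposition}\label{prop:rank}
Let $K\subset\rr^D$ be open, bounded and convex. Let $P_1,\dots,P_T$ be disjoint open convex subsets that cover $K$ up to a null set. Then there is a linear subspace $V$ with $\dim V\le T-1$ such that
\[
z\in P_t,\quad z'\in K,\quad z-z'\perp V\qquad\Longrightarrow\qquad z'\in P_t .
\]
\end{proposition}

The idea is to translate the partition slightly and record the Gaussian measure of each piece. If two translations give the same $T$ measures, then by log-concavity their midpoint gives at least as much to every piece. The total is fixed, so equality holds, and this forces the walls not to have moved. Hence $T-1$ numbers determine the component of the translation in the span of the normals. The proof is in Appendix~\ref{app:rank}.

From now on we write
\[
r=\min\{d,\,T-1\}.
\]
Proposition~\ref{prop:rank} leads to the following replacement for Proposition~\ref{prop:lwm}.

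\begin{proposition}\label{prop:upper}
Let $W\in\mathcal W(d,T;\alpha,L,\delta)$. For all integers $n\ge2$ and $m\ge1$, with $\eps=L(\sqrt d/m)^\alpha$,
\[
I_n(W)\le dn\log m+rn\log\Big(1+\frac{enT}{r}\min\Big\{1,\frac{2d}{m}\Big\}\Big)+\frac{n^2}{\ln2}\min\Big\{\eps,\frac{\eps^2}{2\delta}\Big\}.
\]
The middle term is read as $0$ if $r=0$, and the last minimum as $\eps$ if $\delta=0$.
\end{proposition}

As in \cite{janson,baker,lwm}, we condition on the cell of a grid that contains a node. We also condition on the piece that contains each pair of nodes, and we count the possible lists of pieces in $\rr^r$. The grid then has to resolve only the continuous variation of $W$.

\subsection{Piecewise Constant Graphons}

Let $\mathcal E_n(d,T)$ be the supremum of $I_n(W)$ over $\mathcal W(d,T)$.

\begin{proposition}\label{prop:const}
Let $d\ge1$ and $n,T\ge2$.
\begin{enumerate}
\item[(a)] We have
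\[
r(n-1)\big(\log(n-1)-7\log r-6\big)\le\mathcal E_n(d,T)\le rn\log(1+enT/r).
\]
The lower bound holds for a single graphon that does not depend on $n$.
\item[(b)] There is an absolute constant $C$ such that, if $r\log^2(nT)\le n$, then
\[
\log\frac{nT}{r^{b}}-C\le\frac{\mathcal E_n(d,T)}{rn}\le\log\frac{nT}{r^{3/2}}+C,
\]
where $b=2$ if $T\ge12d$ and $b=8$ otherwise.
\item[(c)] Both lower bounds are attained by $0$--$1$ valued graphons with acyclic partitions. For acyclic partitions, the exponent $3/2$ in (b) can be replaced by $2$.
\end{enumerate}
\end{proposition}

In the range of (b) this gives $\mathcal E_n(d,T)=rn\log(nT)+O(rn\log2r)$, which determines the leading term whenever $r=(nT)^{o(1)}$. If in addition $T\ge12d$, the worst case over acyclic partitions is $dn\log(nT/d^2)+O(dn)$, even when $d$ grows as a power of $n$.

There are two constructions. When pieces are scarce, we use a balanced decision tree in which every test reads a new coordinate, so that $r+1$ pieces reveal $r$ coordinates of each node. When pieces are plentiful, we give each coordinate about $T/d$ slabs and colour them by a shift-register sequence. The sequence identifies the slab, and the jumps locate the node within it.

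\subsection{Piecewise H\"older Graphons}

\begin{proposition}\label{prop:holder}
Fix $d\ge1$, $\alpha\in(0,1]$, $L>0$ and $\delta\in[0,1/2)$. Put $\beta=1/\alpha$ if $\delta=0$, and $\beta=1/(2\alpha)$ if $\delta>0$. For all $n\ge2$ and $1\le T\le2^{\sqrt n}$,
\[
\sup_{W\in\mathcal W(d,T;\alpha,L,\delta)}I_n(W)=d\beta\,n\log n+rn\log^+\!\big(Tn^{1-\beta}\big)+O(n),
\]
where the implied constant depends only on $d,\alpha,L,\delta$.
\end{proposition}

In words, continuous variation can reveal all $d$ coordinates of a node to precision $n^{-\beta}$, while jumps can reveal only $r$ of them, to precision $1/(nT)$.

For fixed $T$ and $\delta=0$, the largest value of $\Delta_n$ is $\frac{2d}{\alpha}\frac{\log n}{n}+O(\frac1n)$. So with the choice $\gamma=1/\alpha$ made in \cite{lwm}, the first term of Proposition~\ref{prop:lwm} is exact up to $O(n)$. The term containing $a_1$, which has the same order, can be removed. The number of pieces matters more for graphons bounded away from $0$ and $1$. For fixed $T$, $\alpha=1$ and $\delta>0$, the worst case is
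\[
\frac{d+\min\{d,T-1\}}{2}\,n\log n+O(n).
\]
Each new piece adds $\frac12n\log n$ bits until there are $d+1$ pieces.

\section{Numerical Comparison}\label{sec:num}

Take $n=10^6$, $d=50$ and $T=3$, and consider non-constant $0$--$1$ valued graphons. For every admissible $m$, the right side of Proposition~\ref{prop:lwm} is at least
\[
dn\Big(\log m+\frac{4(n-1)}{m\ln2}\Big)\ge dn\log\big(4e(n-1)\big),
\]
which is more than $1168$ bits per node. Proposition~\ref{prop:const}(a) places the worst case between $13$ and $44$ bits per node, and does so for every $d\ge2$.

\section{Concluding Discussion}\label{sec:end}

The polytope assumption was introduced in \cite{lwm} to limit the number of grid cells that meet a discontinuity. We have shown that it also limits the number of directions that the discontinuities can detect. In fixed dimension, and for $T\le2^{\sqrt n}$, the resulting bound is best possible up to $O(n)$.

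Three points remain open. First, for general partitions we have not found the coefficient of $rn\log r$ in Proposition~\ref{prop:const}(b). This affects the leading term only when $r$ grows as a power of $nT$. Second, the graphons constructed for Proposition~\ref{prop:holder} depend on $n$. That suffices to limit any bound stated in terms of the parameters of the class, but we do not claim that one graphon is extremal to within $O(n)$ for all $n$. Third, we have not studied the dependence on a small oscillation $\rho$.

\appendix

\section{Proof of Proposition \ref{prop:rank}}\label{app:rank}

We use the Pr\'ekopa--Leindler inequality together with its equality case.

\begin{lemma}[Pr\'ekopa \cite{prekopa}, Dubuc \cite{dubuc}]\label{lem:pl}
Let $f_0,f_1,f\ge0$ be integrable on $\rr^D$ with positive integrals, and suppose that $f(\frac{z+z'}2)\ge\sqrt{f_0(z)f_1(z')}$ for all $z,z'$. Then $\int f\ge(\int f_0\int f_1)^{1/2}$. If equality holds, there are $c>0$ and $w\in\rr^D$ with $f_1(z)=cf_0(z+w)$ for almost every $z$.
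\end{lemma}

We may assume that $0\in K$, that $T\ge2$, and that no $P_t$ is empty. Separate each pair of pieces by a hyperplane. Then $P_t$ is contained in the intersection $P_t'$ of $K$ with $T-1$ open half-spaces. The sets $P_t'$ are disjoint, so $P_t'\setminus P_t$ is null. Both sets are open and convex, so $P_t=P_t'$.

Discard redundant half-spaces from this description of $P_t$ one at a time, and call the boundaries of the remaining ones the \emph{walls} of $P_t$. Each wall $H$ contains a point $q\in K$ near which $P_t$ coincides with an open half-space bounded by $H$. To find $q$, take a point of $K$ that violates only the inequality of $H$, join it to a point of $P_t$, and intersect the segment with $H$. Fix one such $q$ for each wall of each piece.

Let $V$ be the span of the normals of all the walls. The implication in the proposition then holds, and it remains to bound $\dim V$.

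Choose $\eta\in(0,1)$ so small that all the points $q$ lie in $K'=(1-\eta)K$. Then choose $\eps>0$ so that $B(0,\eps)\subset\eta K$, and so that each ball $B(q,2\eps)$ lies in $K'$ and meets the corresponding piece in a half-ball. For $p\in B(0,\eps)$ put
\[
C_t(p)=K'\cap(P_t-p),\qquad g_t(p)=\int_{C_t(p)}e^{-\|z\|_2^2}\dd z .
\]
Each $g_t$ is continuous. Since $K'+p\subset K$, the sum $\sum_tg_t(p)$ does not depend on $p$. If $H$ is a wall of $P_t$ with point $q$, then inside $B(q,\eps)$ the set $C_t(p)$ is a half-space bounded by $H-p$, and $H-p$ passes through this ball. Every piece has a wall, so $g_t(p)>0$.

Suppose that $g_t(p)=g_t(p')$ for all $t$, and let $\bar p=(p+p')/2$. By convexity, $C_t(\bar p)\supset\frac12(C_t(p)+C_t(p'))$. Lemma~\ref{lem:pl} gives
\[
g_t(\bar p)\ge\sqrt{g_t(p)g_t(p')}=g_t(p).
\]
The two sides have the same sum over $t$, so equality holds for every $t$. Hence for each $t$ there are $c$ and $w$ such that
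\[
\1_{C_t(p')}(z)\,e^{-\|z\|_2^2}=c\,\1_{C_t(p)}(z+w)\,e^{-\|z+w\|_2^2}\quad\text{for almost every }z.
\]
The affine function $\|z+w\|_2^2-\|z\|_2^2$ is then constant on a set of positive measure, so $w=0$. Thus $C_t(p)$ and $C_t(p')$ agree up to a null set. Looking inside the balls $B(q,\eps)$, we find that $H-p=H-p'$ for every wall $H$. That is, $p-p'\perp V$.

It follows that $(g_1,\dots,g_{T-1})$ is a continuous injection from $V\cap B(0,\eps)$ into $\rr^{T-1}$. By invariance of domain, $\dim V\le T-1$. \qed

\section{Reduction to a Single Node}

Let $X,Y_1,\dots,Y_k$ be independent and uniform on $\Omega$. Given these, let $E_1,\dots,E_k$ be independent Bernoulli variables with means $W(X,Y_j)$. Write $Y=(Y_j)$ and $E=(E_j)$, and put $J_k=I(X;E\mid Y)$. The left inequality below is the chain-rule argument that \cite{vcb} applies to geometric graphs.

\begin{lemma}\label{lem:node}
For every graphon, $\sum_{k=1}^{n-1}J_k\le I_n(W)\le nJ_{n-1}$.
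\end{lemma}

\begin{proof}
Let $G=G(n,W)$, and let $A_k$ be the vector of edges from node $k+1$ to the nodes $1,\dots,k$. Given $X_1,\dots,X_k$, it is independent of $A_1,\dots,A_{k-1}$. So
\[
H(G)\ge\sum_{k=1}^{n-1}H(A_k\mid X_1,\dots,X_k)=\sum_{k=1}^{n-1}\Big(J_k+k\iint h(W)\Big).
\]
For the other inequality, the independence of the positions gives
\[
I_n(W)=\sum_iI\big(X_i;G\mid (X_j)_{j<i}\big)\le\sum_iI\big(X_i;G\mid (X_j)_{j\ne i}\big).
\]
Given $(X_j)_{j\neq i}$, the edges that avoid $i$ are independent of $X_i$ and the edges at $i$. Each term on the right therefore equals $J_{n-1}$.
\end{proof}

Writing $w=W(x,y)$ and $w'=W(x',y)$, define
\[
D_W(x,x')=\frac12\int_\Omega\big(\sqrt w-\sqrt{w'}\big)^2+\big(\sqrt{1-w}-\sqrt{1-w'}\big)^2\dd y .
\]
If $W$ is $0$--$1$ valued, this is the measure of $\{y:w\ne w'\}$. In general, with $0/0=0$,
\begin{equation}\label{eq:hell}
D_W(x,x')\ge\frac18\int_\Omega\frac{(w-w')^2}{\max\{w,w'\}}\dd y\ge\frac18\int_\Omega(w-w')^2\dd y .
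\end{equation}
Suppose that $\Omega$ is divided, up to a null set, into countably many boxes, and let $S(x)$ be the box containing $x$. For real $\kappa>0$ put
\[
\Lambda_W(\kappa)=-\E\log\Big(\frac1{|S(X)|}\int_{S(X)}e^{-\kappa D_W(X,x')}\dd x'\Big).
\]
The next lemma is a conditional form of a bound of Haussler and Opper \cite{ho}.

\begin{lemma}\label{lem:ho}
For every choice of boxes, $J_k\ge\Lambda_W(k)$.
\end{lemma}

\begin{proof}
Let $O=(Y,E)$, with conditional density $p(o\mid x)$. Since $S(X)$ is a function of $X$, we have $J_k=I(X;O)\ge I(X;O\mid S(X))$. Let $\E'$ denote the average over $X'$ uniform on $S(X)$. The posterior law of $X$ has non-negative relative entropy with respect to the law on $S(X)$ whose density is proportional to $\sqrt{p(O\mid x)}$. This says that
\[
I(X;O\mid S(X))\ge-\E\log\E'\sqrt{p(O\mid X')/p(O\mid X)} .
\]
By Jensen's inequality we may move the average over $O$, given $X$, inside the logarithm. The square root then averages to $(1-D_W(X,X'))^k\le e^{-kD_W(X,X')}$.
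\end{proof}

\section{Proofs of the Upper Bounds}

For convex partitions of the whole space, the sharp count of cells in an overlay is due to Goujon et al. \cite{geu}. We need a version for disjoint convex sets that need not cover, which follows from the standard nearest-point argument.

\begin{lemma}\label{lem:count}
Let $\mathcal F_1,\dots,\mathcal F_k$ be finite families of convex sets in $\rr^r$, $r\geq1$, the members of each family being pairwise disjoint. Consider the tuples $(R_j)\in\prod_j\mathcal F_j$ whose members have a common point. To each such tuple one can assign a set $B\subset\{1,\dots,k\}$ with $|B|\le r$, so that the map $(R_j)\mapsto(B,(R_j)_{j\in B})$ is injective. In particular, with $\Sigma=\sum_j|\mathcal F_j|$, the number of these tuples is at most
\[
\sum_{i=0}^r\frac{\Sigma^i}{i!}\le\Big(1+\frac{e\Sigma}{r}\Big)^r .
\]
\end{lemma}

\begin{proof}
Pick one common point for each tuple, and replace every set by the convex hull of the picked points that it contains. The tuples are unchanged and the sets are now compact. For a given tuple, let $q$ be the point of $\bigcap_jR_j$ nearest the origin. If $q=0$, take $B=\emptyset$. Otherwise the $R_j$ and the open ball $B(0,\|q\|_2)$ have no common point. By Helly's theorem some $r+1$ or fewer of these sets have none, and the ball must be among them. So there is a set $B$ with $|B|\le r$ such that $q$ is the point of $\bigcap_{j\in B}R_j$ nearest the origin. Thus $(B,(R_j)_{j\in B})$ determines $q$, and by disjointness $q$ determines the tuple. The last inequality holds term by term, because $r!/(r-i)!\ge(r/e)^i$.
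\end{proof}

Write $P_t(y)=\{x:(x,y)\in P_t\}$. Apply Proposition~\ref{prop:rank} with $K=(0,1)^{2d}$. The first $d$ coordinates of the vectors in $V$ form a subspace of $\rr^d$ of dimension at most $r$. Let $\Pi$ be the orthogonal projection onto it. If $\Pi x=\Pi x'$, then $(x-x',0)\perp V$. Hence for each $y$ the convex sets $\Pi P_t(y)$ are pairwise disjoint, and Lemma~\ref{lem:count} applies to them in dimension $r$.

\begin{proof}[Proof of Proposition \ref{prop:upper}]
Let $k=n-1$. Divide $\Omega$ into $m^d$ open cells of side $1/m$, and let $M$ be the cell containing $X$. Let $t_j$ be the index of the piece containing $(X,Y_j)$, and call $\mathbf t=(t_1,\dots,t_k)$ the \emph{word} of $X$. These are defined almost surely, and
\begin{equation}\label{eq:split}
J_k\le H(M)+H(\mathbf t\mid M,Y)+I(X;E\mid M,\mathbf t,Y).
\end{equation}
The first term is $d\log m$.

The second term vanishes if $T=1$. Otherwise let $N_j$ be the number of sets $P_t(Y_j)$ that meet $M$, and let $\Sigma$ be the sum of those $N_j$ that are at least $2$. Given $M$ and $Y$, the letters with $N_j=1$ are known. By Lemma~\ref{lem:count}, the other letters take at most $(1+e\Sigma/r)^r$ values jointly. If $N_j\ge2$, then $M$ meets the boundary of each of the $N_j$ sets. For $m\ge2$, Lassak's theorem \cite{lassak} shows that the boundary of a convex subset of $\Omega$ meets at most $m^d-(m-2)^d\le2dm^{d-1}$ open cells. As $M$ is uniform and independent of $Y_j$, we get $\E\Sigma\le nT\min\{1,2d/m\}$, which is trivially true for $m=1$ as well. By Jensen's inequality, the second term is at most $r\log(1+e\E\Sigma/r)$.

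The third term is at most
\[
\sum_j\big(H(E_j\mid M,t_j,Y_j)-H(E_j\mid X,Y_j)\big).
\]
Condition on $(M,t_j,Y_j)$. Then $w=W(X,Y_j)$ lies in an interval $[w_0,w_1]\subset[\delta,1-\delta]$ of length at most $\eps$. Let $\bar w$ be its mean. If $\bar w\in\{0,1\}$ the contribution is zero. Otherwise, bounding relative entropy by the $\chi^2$ divergence,
\[
h(\bar w)-\E h(w)\le\frac{\operatorname{Var}w}{\bar w(1-\bar w)\ln2}\le\frac{pp'}{\ln2},\qquad p=\frac{\bar w-w_0}{\bar w},\quad p'=\frac{w_1-\bar w}{1-\bar w}.
\]
Since $p,p'\in[0,1]$, we have $pp'\le\bar wp+(1-\bar w)p'\le\eps$. If $\delta>0$, we also have $pp'\le(\eps^2/4)/(\delta/2)$. Substituting the three bounds into \eqref{eq:split} and using Lemma~\ref{lem:node} completes the proof.
\end{proof}

Two words \emph{have a reverse} if, for some positions $i\neq j$ and distinct letters $s,t$, one has $(s,t)$ in these positions and the other has $(t,s)$.

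\begin{lemma}[Cibulka \cite{cibulka}]\label{lem:cib}
A set of permutations of $k$ letters, no two of which have a reverse, has at most $k^{k/2}2^{O(k)}$ members.
\end{lemma}

\begin{proof}[Proof of the upper bounds in Proposition \ref{prop:const}]
For (a), take $L=0$ and $m=1$ in Proposition~\ref{prop:upper}.

For (b) and (c), note that $n\ge r$, and that \eqref{eq:split} reduces to $J_{n-1}\le H(\mathbf t\mid Y)$. Fix $Y=(y_j)$. By Lemma~\ref{lem:count}, the number of words is at most the number of pairs consisting of a set $B$ of at most $r$ positions and the restriction of a word to $B$. There are at most $(1+en/r)^r$ sets $B$. For each, the multiset of letters on $B$ can be chosen in at most $\binom{T-1+r}{r}\le(2eT/r)^r$ ways. Together these give $(nT/r^2)^r2^{O(r)}$ choices. It remains to count the restrictions with a given $B$ and a given multiset.

Suppose that $x$ and $x'$ produce two such restrictions. If the partition is acyclic, number the pieces for the vector $v=(x'-x,0)$. In passing from $x$ to $x'$ no letter decreases, while the sum of the letters on $B$ is unchanged. So the restrictions coincide, which proves the upper bound in (c). (For translates of a tropical hyperplane this is a familiar fact; see \cite{ds}.)

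For a general partition, the two restrictions have no reverse. Indeed, if $(x,y_i),(x',y_j)\in P_s$ and $(x,y_j),(x',y_i)\in P_t$, then the two pairs have the same midpoint, so $s=t$. Now mark each letter with its occurrence number, counted from the left. The restrictions become distinct permutations of one set of $|B|$ symbols. They still have no reverse, since copies of the same letter always appear in the same order. By Lemma~\ref{lem:cib} there are at most $r^{r/2}2^{O(r)}$ of them, which proves the upper bound in (b).
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{Piecewise Constant Graphons}

Both constructions are on $[0,1]^r$, and they extend to $[0,1]^d$ by ignoring the other coordinates. Both are decision trees with linear tests, so their partitions are acyclic. They are symmetric because they depend only on $x+y$.

\begin{lemma}\label{lem:tree}
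For each $r\ge1$ there are a $0$--$1$ valued $U\in\mathcal W(r,r+1)$ and a choice of boxes such that $\Lambda_U(\kappa)\ge r(\log\kappa-7\log r-4)$ for all $\kappa>0$.
\end{lemma}

\begin{proof}
Take the binary tree with internal vertices $1,\dots,r$, in which $i$ has left child $2i$ and right child $2i+1$. It has $r+1$ leaves, and every internal vertex has depth at most $\log r$. A pair $(x,y)$ starts at the root and turns right at $i$ if and only if $x_i+y_i>1$. Let $U(x,y)$ be the parity of the number of right turns.

Divide $(0,1)$ into the intervals $(2^{-a-1},2^{-a})$, $a\ge1$, and their reflections about $1/2$. The boxes are the products of these intervals. Let $\ell_j$ be the length of the $j$th side of a box $S$. Then $\ell_j$ is also the distance from that side to $\{0,1\}$. For $S=S(X)$,
\[
\E\log(1/\ell_j)=\sum_{a\ge1}2^{-a}(a+1)=3 .
\]
For all $x\in S$, the event $y_j<\ell_j$ forces a left turn at $j$, and the event $y_j>1-\ell_j$ forces a right turn.

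Fix $i$. Let $R_i$ consist of the ancestors of $i$ and the internal vertices on the leftmost paths that start at the two children of $i$. Then $|R_i|\le2\log r$. With probability $\pi_i=\prod_{j\in R_i}\ell_j$, the coordinates $(y_j)_{j\in R_i}$ satisfy the above events that force the path to reach $i$ and to turn left at every later vertex. If also $y_i$ lies between $1-x_i$ and $1-x_i'$, then $U(x,y)\ne U(x',y)$. So for $x,x'\in S$,
\[
D_U(x,x')\ge\max_i\pi_i|x_i-x_i'|\ge\frac1r\sum_i\pi_i|x_i-x_i'| ,
\]
and hence
\[
\frac1{|S|}\int_Se^{-\kappa D_U(x,x')}\dd x'\le\prod_{i=1}^r\frac{2r}{\kappa\pi_i\ell_i}.
\]
The claim follows, since $\E\log(1/\pi_i)\le6\log r$.
\end{proof}

For real $u$, let $\|u\|$ be the distance from $u$ to $\zz$. For a vector, let $\|u\|=\max_i\|u_i\|$.

\begin{lemma}\label{lem:slab}
If $T\ge12r$, there are a $0$--$1$ valued $U\in\mathcal W(r,T)$ and a choice of boxes such that $\Lambda_U(\kappa)\ge\min\{r\log(\kappa T/r^2),\,\kappa/3\}-10r$ for all $\kappa>0$.
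\end{lemma}

\begin{proof}
Let $N$ be the largest number of the form $2^a-1$ with $4rN\le T$. Then $N\ge3$ and $N>T/(12r)$. We use a maximal-length shift-register sequence \cite{golomb}. Let $\omega$ generate the multiplicative group of the field with $N+1$ elements, let $\operatorname{Tr}$ be the trace to $\{0,1\}$, and put $\sigma(s)=\operatorname{Tr}(\omega^{\lfloor Ns\rfloor})$. This function has period $1$. If $N\nmid l$, then
\[
\operatorname{Tr}(\omega^{j})+\operatorname{Tr}(\omega^{j+l})=\operatorname{Tr}\big(\omega^j(1+\omega^l)\big)
\]
equals $1$ for $(N+1)/2$ of the $N$ residues $j$. The left side of the next display is linear in $u$ between consecutive multiples of $1/N$, so
\begin{equation}\label{eq:auto}
\big|\{s\in[0,1):\sigma(s)\ne\sigma(s+u)\}\big|\ge\tfrac12\min\{1,N\|u\|\}.
\end{equation}

Let $s=x+y$, and say that $s$ has type $i$ if the fractional part of $s_1$ lies in $[\frac{i-1}r,\frac ir)$. Put $U(x,y)=\sigma(2rs_1)$ for type $1$, and $U(x,y)=\sigma(s_i)$ for type $i\ge2$. The range $0\le s_1\le2$ splits into $2r$ strips of constant type. Each strip splits into $2N$ slabs on which $U$ is constant, giving $4rN\le T$ pieces.

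For the boxes, cut the first coordinate into $4r$ equal intervals. Let $x,x'$ lie in one box and put $u=x'-x$, so that $|u_1|\le1/(4r)$. For uniform $y$, the vector $s$ is uniform modulo $\zz^r$. For each $i$, both $s$ and $s+u$ have type $i$ when $s_1$ lies in a certain arc of length at least $3/(4r)$. For $i=1$ this arc contains a full period of $\sigma(2r\,\cdot)$, and $\|2ru_1\|\ge\|u_1\|$. Applying \eqref{eq:auto} to each type gives
\[
D_U(x,x')\ge\frac1{4r}\sum_{i=1}^r\min\{1,N\|u_i\|\}.
\]
Therefore
\[
\frac1{|S|}\int_Se^{-\kappa D_U(x,x')}\dd x'\le4r\Big(\frac{8r}{\kappa N}+e^{-\kappa/(4r)}\Big)^r\le8^r\max\Big\{\frac{96r^2}{\kappa T},\,e^{-\kappa/(4r)}\Big\}^r .
\]
The claim follows, since $\log96<7$ and $(\log e)/4>1/3$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Proposition \ref{prop:const}]
Part (a) follows from Lemmas~\ref{lem:node}, \ref{lem:ho} and \ref{lem:tree}, together with $(n-1)!\ge((n-1)/e)^{n-1}$.

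For (b), note that $T\ge12r$ holds if and only if $T\ge12d$. Take $U$ from Lemma~\ref{lem:slab} in that case. Otherwise take it from Lemma~\ref{lem:tree}, and note that $\log T\le\log r+4$. In both cases
\[
\Lambda_U(\kappa)\ge\min\{r\log(\kappa T/r^b),\,\kappa/3\}-10r .
\]
Let $0<\mu\le1$ and $\kappa=\mu k$ with $1\le k<n$. The minimum differs from its first argument only when $k<3r\log(nT)/\mu$, and then by at most $r\log(nT)$. Summing over $k$ gives
\begin{equation}\label{eq:sum}
\sum_{k=1}^{n-1}\Lambda_U(\mu k)\ge rn\log\frac{nT}{r^b}-O\big(rn+r^2\log^2(nT)\big),
\end{equation}
with a constant that depends only on $\mu$. Take $\mu=1$ and apply Lemmas~\ref{lem:node} and \ref{lem:ho}.
\end{proof}

\subsection{Piecewise H\"older Graphons}

In this subsection, constants $c,C>0$ may depend on $d,\alpha,L,\delta$. Let $m=\lceil n^\beta\rceil$. Proposition~\ref{prop:upper} with this $m$ gives the upper bound in Proposition~\ref{prop:holder}. For the lower bound we may assume that $m\ge16$, since otherwise $n$ and $T$ are bounded.

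We first build a H\"older function that varies at every scale down to $1/m$. Put $c_\alpha=(1-2^{-\alpha/2})/4$. For each $j\ge0$ with $w_j=2^j/m\le1/16$, take $\lceil c_\alpha2^{-j\alpha/2}/w_j\rceil$ arcs of length $w_j$. Their total length is at most $1/4+1/8$. Lay them end to end on the circle $\rr/\zz$, leaving one long arc of length $\lambda\ge5/8$. Let $Z$ be the set of endpoints. For $1\le q\le d$ and $s\in(\rr/\zz)^q$ define
\[
\varphi(s)=\min_{i\le q}\dist(s_i,Z)^\alpha .
\]
Then $0\le\varphi\le1$, and $(x,y)\mapsto\varphi(x+y)$ is $\alpha$-H\"older with constant $2$. Put
\[
\Psi(u)=\int\big(\varphi(s+u)-\varphi(s)\big)^2\dd s\qquad\text{if }\delta>0,
\]
and if $\delta=0$, define $\Psi$ in the same way with the integrand divided by $\max\{\varphi(s),\varphi(s+u)\}$.

\begin{lemma}\label{lem:bump}
For fixed $\mu>0$,
\[
-\sum_{k=1}^{n-1}\log\int_{(\rr/\zz)^q}e^{-\mu k\Psi(u)}\dd u\ge q\beta\,n\log n-O(n).
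\]
\end{lemma}

\begin{proof}
Let $\xi=\|u\|\ge1/m$. We claim that, on a set of $s$ of measure at least $c(m\xi)^{-\alpha/2}$, the values $\varphi(s)$ and $\varphi(s+u)$ differ by at least $c\xi^\alpha$ and are both at most $C\xi^\alpha$. The claim is unchanged when $u$ is replaced by $-u$, so we may assume that $u_i=\xi$ for some $i$.

Suppose first that $\xi\le1/128$, and choose $j$ with $4\xi\le w_j<8\xi$. Let $s_i$ lie in the initial segment of length $\xi/2$ of an arc of length $w_j$. Let every other coordinate lie within $1/8$ of the centre of the long arc. Then the $i$th coordinate attains the minimum for both $s$ and $s+u$, and
\[
\varphi(s)\le(\xi/2)^\alpha,\qquad\xi^\alpha\le\varphi(s+u)\le(3\xi/2)^\alpha .
\]
These $s$ have measure at least $c_\alpha2^{-j\alpha/2}w_j^{-1}(\xi/2)4^{1-q}\ge c(m\xi)^{-\alpha/2}$.

Suppose next that $\xi>1/128$. Let every coordinate of $s$ lie within $1/512$ of the centre of the long arc. Then $\varphi(s)^{1/\alpha}\ge\lambda/2-1/512$, while $\dist(s_i+\xi,Z)\le\lambda/2-3/512$. So $\varphi(s)-\varphi(s+u)\ge\alpha/256$ on a set of measure $256^{-q}$. This proves the claim.

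If $\delta=0$, the claim gives $\Psi(u)\ge c\xi^\alpha(m\xi)^{-\alpha/2}$, and $n\ge(m/2)^\alpha$. If $\delta>0$, it gives $\Psi(u)\ge c\xi^{2\alpha}(m\xi)^{-\alpha/2}$, and $n\ge(m/2)^{2\alpha}$. In both cases $n\Psi(u)\ge c(m\xi)^{\alpha/2}$. Hence, for $1\le k<n$,
\[
\int e^{-\mu k\Psi(u)}\dd u\le m^{-q}\Big(2^q+\int_{\rr^q}e^{-c\mu(k/n)\|v\|_\infty^{\alpha/2}}\dd v\Big)=O\big(m^{-q}(n/k)^{2q/\alpha}\big).
\]
Take logarithms and use $\sum_{k<n}\log(n/k)=O(n)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Proposition \ref{prop:holder}]
Put $\eta=\min\{L/2,\,1/2-\delta\}$ and $\mu=\eta^2/8$.

Suppose first that $r=0$ or $Tn^{1-\beta}\le d$. It then suffices to reach $d\beta n\log n-O(n)$. Take $q=d$ and $W(x,y)=\delta+\eta\varphi(x+y)$, which belongs to the class and has one piece. By \eqref{eq:hell}, $D_W(x,x')\ge\mu\Psi(x'-x)$. Lemmas~\ref{lem:node}, \ref{lem:ho} and \ref{lem:bump}, with the single box $\Omega$, give the bound.

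Otherwise $r\ge1$ and $Tn^{1-\beta}>d$, and we must reach
\begin{equation}\label{eq:target}
rn\log(nT)+(d-r)\beta\,n\log n-O(n).
\end{equation}
If $r=d$, take $W=\delta+\eta U$, with $U$ as in \eqref{eq:sum}. Then $D_W\ge\mu D_U$ by \eqref{eq:hell}. Since $\log^2(nT)=O(n)$, \eqref{eq:sum} and Lemmas~\ref{lem:node} and \ref{lem:ho} give \eqref{eq:target}.

If $r<d$, then $T\le d$, which forces $\beta<1$ and hence $\delta>0$. Put $q=d-r$, write $x=(x^{(1)},x^{(2)})\in[0,1]^r\times[0,1]^q$, and take
\[
W(x,y)=\delta+\eta\,U(x^{(1)},y^{(1)})+\eta\,\varphi(x^{(2)}+y^{(2)}).
\]
This graphon lies in $\mathcal W(d,T;\alpha,L,\delta)$. For uniform $y$, the contributions of $U$ and $\varphi$ to $W(x,y)-W(x',y)$ are independent, and the second has mean zero by periodicity. Their mean squares therefore add, and \eqref{eq:hell} gives
\[
D_W(x,x')\ge\mu D_U\big(x^{(1)},x'^{(1)}\big)+\mu\Psi\big(x'^{(2)}-x^{(2)}\big).
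\]
Use as boxes the products of the boxes of $U$ with $[0,1]^q$. Then
\[
\Lambda_W(k)\ge\Lambda_U(\mu k)-\log\int e^{-\mu k\Psi(u)}\dd u .
\]
Sum over $k$, using \eqref{eq:sum} for the first term and Lemma~\ref{lem:bump} for the second. By Lemmas~\ref{lem:node} and \ref{lem:ho}, $I_n(W)$ is at least \eqref{eq:target}.
\end{proof}

\end{document}
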